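\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\calM}{\mathcal M}
\newcommand{\calI}{\mathcal I}
\newcommand{\calE}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bI}{\mathbf I}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\hz}{\widehat z}
\newcommand{\hm}{\widehat m}
\newcommand{\hR}{\widehat R}
\newcommand{\hS}{\widehat S}
\newcommand{\hH}{\widehat{\mathbf H}}

\title{\Large\bf The limits of adaptive error bounds for clustering\\
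in the dynamic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a dynamic stochastic block model on $n$ nodes with a fixed number of classes of
comparable sizes and a known sparsity level. The connectivity matrix is positive definite, well
conditioned and $\beta$-H\"older in time, and at most $s$ nodes change class per time step. Pensky
and Zhang showed that such a network can be clustered without knowing $s$ or $\beta$. We determine
how far this adaptivity extends from the clustering to the bound on its error. Suppose that a
data-driven bound on the number of misclustered nodes at a given time must be valid for the
switching rate $s$ and smoothness $\beta$, and should not exceed $m$ when the true rate is
$s_0\le s$. For $1\le m\le cn$ we find, up to a constant factor, the smallest expected degree at
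which this is possible. It is attained by a polynomial-time procedure that uses neither $s_0$ nor
$m$. The lower bound rests on an example in which short excursions of many nodes are concealed by a
smooth change of the connection probabilities. As a result, $\beta$ has no effect on the order of
the degree needed for clustering, but in sparse networks it affects the error that can be
certified, through exponents such as $\beta/(3\beta+1)$.

\vspace{2mm}
{\bf AMS Subject Classification}: Primary: 62G15. Secondary: 62C20, 62H30, 05C80.
\end{abstract}

\section{Introduction}

Contact, communication and biological networks are often recorded as long sequences of sparse
snapshots. One snapshot says little about the communities, so the analyst pools many of them. The
accuracy of the result then depends on how fast the network changes, which is seldom known.

We observe adjacency matrices $\bA_1,\dots,\bA_T$ of undirected graphs on $n$ nodes, with zero
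diagonals. At time $u$ node $i$ belongs to the class $z_u(i)\in\{1,\dots,K\}$. In the Dynamic
Stochastic Block Model (DSBM), the variables $\bA_u(i,j)$, $i<j$, $1\le u\le T$, are independent,
with
\begin{equation}\label{model}
\Pr\{\bA_u(i,j)=1\}=\alpha_n\,\bH_u\big(z_u(i),z_u(j)\big).
\end{equation}
We write $d=n\alpha_n$ for the order of the expected degree in one snapshot.

Pensky and Zhang \cite{PZ} assume that $\bH_u$ is $\beta$-H\"older in $u/T$ and that at most $s$
nodes switch class per step. For a fixed number of balanced classes and $d\gtrsim\log n$, they bound
the proportion of nodes misclustered at a time $t$ by a multiple of
\begin{equation}\label{PZbound}
d^{-1}\min\Big\{1,\ \big(d/T^{2\beta}\big)^{1/(2\beta+1)}+\sqrt{sd/n}\Big\}.
\end{equation}
Thanks to Lepskii's method, their clustering uses neither $s$ nor $\beta$. The bound
\eqref{PZbound} does, so the user cannot evaluate it. Substituting a cautious value of $s$ gives up
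the benefit of adaptation.

Our objective is to find out to what extent the error bound can adapt as well. We ask for a
clustering $\hz$ and a number $\hm$, both computed from the data, with two properties. Whenever the
switching rate is at most $s$, the clustering should, with high probability, make at most $\hm$
errors at time $t$. Whenever the rate is at most $s_0\le s$, we should have $\hm\le m$ with high
probability. In other words, we ask for an honest adaptive confidence set for the partition.

Most of the theory for the DSBM concerns point estimation. Keriven and Vaiter \cite{KV} extended the
analysis of \cite{PZ} to sparser snapshots, and Lin and Lei \cite{LL} treated heterophilic
networks. Pensky \cite{P} obtained minimax rates for the tensor of connection probabilities.
Ghasemian et al.\ \cite{Gh} studied detectability under Markov switching. Change point methods
\cite{BBM,WYR} locate abrupt changes between stationary periods. Matias and Miele \cite{MM} observed
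that class labels cannot be followed in time when both memberships and connectivity vary freely.

For a single graph with two classes, Kleijn and van Waaij \cite{KvW} built confidence sets from
posterior distributions. The work closest to ours is that of Gangrade et al.\ \cite{Ga}. They test
whether the partition of a static two-class model differs from a given one in $m$ nodes, and find a
change of behavior at $m\asymp\sqrt n$. In nonparametric and sparse models the obstacles to adaptive
confidence sets are well understood \cite{Low,RvdV,NvdG}. We take from that literature the reduction
to testing and the idea of estimating the error on a separate part of the sample. We know of no
earlier result on adaptive confidence sets in the DSBM.

We solve the problem up to a constant factor in $d$. Under the assumptions of
Section~\ref{sec:not}, and for $1\le m\le cn$, the critical degree is
\begin{equation}\label{dstar}
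d^*(m)=\frac{\log(n/m)}{\ell_0}+\psi(m),\qquad
\psi(m)=\frac{\Lambda}{\ell}+\sqrt{\frac{\Lambda}{\ell\,r}},
\end{equation}
where, with the convention $m/0=\infty$,
\begin{equation}\label{scales}
\ell_0=T\wedge\Big(1\vee\frac m{s_0}\Big),\quad \ell=1\vee\frac ms,\quad
r=\ell\vee T\Big(\frac mn\Big)^{1/\beta},\quad \Lambda=\log\Big(1+\frac n{m^2}\Big).
\end{equation}
Here $\ell_0$ and $\ell$ are the times that $m$ nodes need in order to move at the true and at the
assumed rate. The quantity $T(m/n)^{1/\beta}$ is the width of a H\"older bump of height $m/n$.

The first term of $d^*$ is the cost of clustering itself. It follows from standard arguments
\cite{ZZ,GMZZ}, and we claim no novelty for it. Our contribution is $\psi$, the cost of certifying
the result. Its first part extends the bound of \cite{Ga} to moving nodes. Its second part comes
from the interplay of the two assumptions of \cite{PZ}. Nodes that briefly visit another class blur
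the contrast between the classes, and a smooth increase of the contrast cancels the blur exactly in
every edge probability. Only a weak dependence between edges with a common endpoint remains. The
matching upper bound shows that no way of hiding movement is better, by more than a constant factor
in $d$, than our two examples.

Section~\ref{sec:not} fixes the setting. Section~\ref{sec:low} presents the examples and the lower
bound, and Section~\ref{sec:up} constructs a confidence set that attains it. Section~\ref{sec:rad}
gives explicit radii. Section~\ref{sec:test} applies the results to testing for constant
memberships, and Section~\ref{sec:disc} discusses limitations. All proofs are in
Section~\ref{sec:app}.

\section{Notations and assumptions}\label{sec:not}

We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $x_+=x\vee0$. The Euclidean
and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and
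$\|\bQ\|_{\infty\to1}=\max_{x,x'\in[-1,1]^n}x^\top\bQ x'$. The distance between two labelings is
\[
\rho(y,z)=\min_{\pi}\big|\{i:\ \pi(y(i))\ne z(i)\}\big|,
\]
where $\pi$ runs over the permutations of $\{1,\dots,K\}$. The error $R_t$ of \cite{PZ} equals
$2\rho(\hz,z_t)/n$.

Let $l_\beta$ be the largest integer strictly below $\beta$. The class $\Sigma(\beta,L)$ consists of
the functions on $[0,1]$ with $|f^{(l_\beta)}(x)-f^{(l_\beta)}(x')|\le L|x-x'|^{\beta-l_\beta}$. Fix
$K\ge2$, $\beta>0$, $L>0$, $C_\lambda>1$, $0<c_0<1/K$ and $0<\gamma\le1/5$. Given
$0<\alpha_n\le1/C_\lambda$, let $\calM(s)$ be the set of models \eqref{model}, with symmetric
entrywise nonnegative $\bH_u$, that satisfy the following conditions.

\medskip
{\bf (A1).} $\bH_u=f(u/T)$, where every entry of the matrix function $f$ lies in $\Sigma(\beta,L)$.

{\bf (A2).} $|\{i:z_u(i)\ne z_{u-1}(i)\}|\le s$ for $2\le u\le T$.

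{\bf (A3).} All eigenvalues of every $\bH_u$ lie in $[C_\lambda^{-1},C_\lambda]$.

{\bf (A4).} Every class has at least $c_0n$ nodes at every time.
\medskip

Conditions A1--A3 are those of \cite{PZ}, and A4 is their balanced case. By A3, the entries of
$\bH_u$ lie in $[0,C_\lambda]$.

The letters $c$ and $C$, with or without indices, denote positive constants that depend only on
$K,\beta,L,C_\lambda,c_0,\gamma$. Unindexed constants may change from one occurrence to the next,
and $a\asymp b$ means $cb\le a\le Cb$. {\it Throughout, $n$ exceeds a constant of this kind.} The
degree $d$ and the integers $1\le t\le T$, $1\le s\le n$ and $0\le s_0\le s$ are arbitrary, and $m$
is a positive integer. Procedures may use $\alpha_n$, $s$ and the six fixed parameters.

A {\it confidence set} at time $t$ is a pair of statistics $(\hz,\hm)$. We call it {\it honest over}
$\calM(s)$ if
\[
\Pr\{\rho(\hz,z_t)\le\hm\}\ge1-\gamma\quad\text{for every model in }\calM(s).
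\]
We say that it {\it has radius $m$} on a set of models if $\Pr\{\hm\le m\}\ge1-\gamma$ for each of
them.

\section{The lower bound}\label{sec:low}

Let $z^0$ be a labeling whose class sizes differ by at most one, with class 1 the largest. Let
\[
\bH^0=\bI+\frac{C_\lambda-1}{2K}\,\mathbf 1\mathbf 1^\top .
\]
Its entries are positive, and its eigenvalues lie strictly inside the interval in A3. Denote by
$\PP_0$ the law of the data in the {\it static model} $z_u\equiv z^0$, $\bH_u\equiv\bH^0$.

We say that a prior on $\calM(s)$ is {\it $m$-hidden} if $\rho(z_t,z^0)>4m$ almost surely, and the
marginal law of the data is within total variation distance $1/5$ of $\PP_0$.

In the first example, a random group of nodes leaves class 1 as late as A2 allows and returns as
soon as it can after time $t$.

\begin{lemma}\label{lem:one}
If $1\le m\le cn$ and $d\le c\Lambda/\ell$, then there is an $m$-hidden prior with
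$\bH_u\equiv\bH^0$. If $t=1$ and $T\ge C\ell$, one can also require $z_T=z^0$.
\end{lemma}

When $m\gg\sqrt n$, such an excursion first shows in the total numbers of edges between the classes.
The second example compensates for these totals by changing $\bH_u$. By A1, the compensation has to
be spread over about $r$ steps, so some nodes have to be away for the whole of that period. To keep
individual nodes from standing out, we replace the absent nodes by new ones about every $\ell$ steps.

\begin{lemma}\label{lem:two}
If $1\le m\le cn$, $\Lambda r\le\ell$ and $d\le c\sqrt{\Lambda/(\ell r)}$, then there is an
$m$-hidden prior. If $t=1$ and $T\ge C\ell$, one can also require $z_T=z^0$.
\end{lemma}

The condition $\Lambda r\le\ell$ says exactly that the second term of $\psi$ is the larger one.

\begin{theorem}\label{th:low}
Let $1\le m\le cn$, and let $(\hz,\hm)$ be honest over $\calM(s)$.
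\begin{enumerate}
\item[(i)] If $d\le c\,\psi(m)$, then it does not have radius $m$ at the static model.
\item[(ii)] If $d\le c\,d^*(m)$, then it does not have radius $m$ on $\calM(s_0)$.
\end{enumerate}
\end{theorem}

Part (i) concerns one fixed model in which nothing changes. The assumed values of both $s$ and
$\beta$ therefore limit the radius even when the true values are $0$ and $\infty$.

\section{Construction of the confidence set}\label{sec:up}

We assume that $t\le(T+1)/2$. Otherwise the snapshots are read in reverse order.

\subsection{Preliminary clustering}

Call a labeling {\it admissible} if each of its classes has at least $c_0n/2$ nodes. The next lemma
combines the semidefinite method of Gu\'edon and Vershynin \cite{GV}, the $K$-means analysis of Lei
and Rinaldo \cite{LR}, and the leave-one-out refinement of Gao et al.\ \cite{GMZZ}. It does not use
A1.

\begin{lemma}\label{lem:pilot}
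For every set $\calI$ of $w$ times, there is an admissible labeling $y(\calI)$, computable in
polynomial time from $(\bA_u)_{u\in\calI}$, with the following property. Let A3 and A4 hold, let $v$
be any time, and suppose that all but $q$ nodes satisfy $z_u(i)=z_v(i)$ for all $u\in\calI$. Then
\[
\E\,\rho\big(y(\calI),z_v\big)\le C_1\big(q+ne^{-c_1dw}+n^{-1}\big).
\]
\end{lemma}

\subsection{Estimation of the clustering error}

Take integers $b,J\ge1$ such that the following blocks lie in $\{1,\dots,T\}$:
\[
t_j=t+2jb,\qquad \calI_j=\{t_j,\,t_j+2,\dots,t_j+2(b-1)\},\qquad 0\le j<J.
\]
Let $y_0,\dots,y_{J-1}$ be nonrandom admissible labelings. Put $\rho_j=\rho(y_j,z_{t_j})/n$ and
$\bar\rho=J^{-1}\sum_j\rho_j$. Our aim is to bound $\rho_0$.

For a given $j$, let $G_1,\dots,G_K$ be the classes of $y_j$, let $n_a=|G_a|$, and let
$\bY_j=(\alpha_nb)^{-1}\sum_{u\in\calI_j}\bA_u$. Define
\begin{align*}
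\hH_j(a,k)&=C_\lambda\wedge\frac1{n_an_k}\sum_{i\in G_a,\ i'\in G_k}\bY_j(i,i'),\\
\widehat U_j&=\frac1n\sum_{i=1}^n\sum_{k=1}^K\frac1{n_k^2}
\sum_{i',i''\in G_k,\ i'\ne i''}\bY_j(i,i')\bY_j(i,i''),\\
\widehat V_j&=\widehat U_j-\sum_{a,k}\frac{n_a}n\,\hH_j(a,k)^2+\big(C_\lambda^{-K}-\det\hH_j\big)_+ .
\end{align*}
The statistic $\widehat V_j$ measures the overdispersion of degrees inside the proposed classes. Its
target is of order $\rho_j$. In a sparse network it is noisy, so we use only its average over the
blocks, which controls $\bar\rho$.

To pass from $\bar\rho$ to $\rho_0$, we use the fact that misclustering can only lower the
determinant of the connectivity matrix. (Determinants have been used against label noise in
classification, see \cite{Xu}.) The true determinant is smooth in time, so an excess of errors at
time $t$ produces a dip. Let $W_j$ be the discrete boundary kernel of Section~\ref{sec:ker}, and put
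\begin{equation}\label{Rhat}
\hR=\sum_{j=0}^{J-1}W_j\det\hH_j-\det\hH_0+\frac{C_V}J\sum_{j=0}^{J-1}\widehat V_j .
\end{equation}

\begin{lemma}\label{lem:R}
For a suitable constant $C_V$ and every model in $\calM(s)$,
\[
c_2\rho_0-B-\Xi\ \le\ \hR\ \le\ C_2(\rho_0+\bar\rho)+B+\Xi,
\]
where $\Xi$ is a nonnegative random variable with $\E\,\Xi\le C_2\sigma$, and
\[
B=C_2\Big\{\frac{(b-1)s}n+\Big(\frac{(J-1)b}T\Big)^\beta\Big\},\qquad
\sigma=\frac1n+\frac1{\sqrt{ndb}}+\frac1{db\sqrt{nJ}} .
\]
\end{lemma}

To resolve fewer than $\sqrt n$ errors, we count nodes with unusual degrees. Work with block $0$ and
the classes of $y_0$. Put $D=db$ and $\kappa=c_0/(6C_\lambda\sqrt K)$. Let $N_{ik}$ be the number of
edges between $i$ and $G_k$ during $\calI_0$, and let $\widehat\nu_{ak}$ be its average over
$i\in G_a$. Let $\widehat x_{ak}$ be the multiple of $\kappa D/4$ nearest to $\widehat\nu_{ak}$.
With $p_x(\nu)=\Pr\{|\mathrm{Poisson}(\nu)-x|>\kappa D\}$, set
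\[
\hS=\sum_{a,k}\ \sum_{i\in G_a}
\Big[\II\{|N_{ik}-\widehat x_{ak}|>\kappa D\}-p_{\widehat x_{ak}}(\widehat\nu_{ak})\Big].
\]

\begin{lemma}\label{lem:S}
Consider a model in $\calM(s)$. Let $n^{1/3}\le m<\sqrt n$, $C_3\Lambda\le db\le\log^2n$ and
$2(b-1)s\le m/(8K)$, and suppose that $M=\rho(y_0,z_t)\le n^{4/5}$. Then, with probability at least
$1-C(e^{-cdb}+n^{-1/6})$, one has $\hS>m/2$ if $M>m$, and $\hS\le m/2$ if $M\le m/(8K)$.
\end{lemma}

\subsection{Adaptive choice of the radius}

The procedure uses a small constant $\theta$ and two large constants $C_w$ and $C^*$.

\medskip\noindent
{\bf Algorithm 1.} Call $m\in\{1,2,4,\dots\}$ a {\it level} if $m\le n/3$ and
$d\ge C^*\{\psi(m)+T^{-1}\log(n/m)\}$. For each level, put $w=\lceil C_w\log(n/m)/d\rceil$.
\begin{enumerate}
\item If $(w-1)s\le\theta m$, set $y_0=y(\{t,\dots,t+w-1\})$ and accept the level.
\item Otherwise set
\[
b=\lceil\theta m/s\rceil,\qquad J=\big\lceil T(\theta m/n)^{1/\beta}/b\big\rceil,\qquad
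y_j=y(\{t_j+1,\,t_j+3,\dots,t_j+2w-1\}).
\]
If $m\ge\sqrt n$, accept the level when $\hR\le c_2m/(2n)$. If $m<\sqrt n$, accept it when
$\hR\le n^{-1/4}$ and $\hS\le m/2$.
\end{enumerate}
Return the smallest accepted level as $\hm$ and its labeling $y_0$ as $\hz$. If no level is
accepted, return $\hm=n$ and any labeling.
\medskip

The algorithm does not use $s_0$, and its running time is polynomial in $n$ and $T$.

\begin{theorem}\label{th:up}
For suitable $\theta,C_w,C^*$, the output of Algorithm 1 is honest over $\calM(s)$. It has radius
$m$ on $\calM(s_0)$ for all $0\le s_0\le s$ and $1\le m\le n/3$ such that $d\ge Cd^*(m)$.
\end{theorem}

\section{The optimal radius}\label{sec:rad}

Let $m^*(s_0,s)$ be the smallest positive integer $m$ for which some confidence set is honest over
$\calM(s)$ and has radius $m$ on $\calM(s_0)$. In both corollaries below we assume $dT\ge C\log n$.
If the memberships are constant, then by Lemma~\ref{lem:pilot} pooling all snapshots recovers the
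partition {\it exactly} with probability tending to one.

\begin{corollary}\label{cor:sparse}
Let $d\le1$, $s\ge d\sqrt n$ and $dT\ge C\log n$. Then
$m^*(s_0,s)/n\asymp1\wedge(\eps_0+\eps_1+\eps_2)$, where
\begin{gather*}
\eps_0=\frac{s_0}{nd}\log\Big(e+\frac{nd}{s_0}\Big),\qquad
\eps_1=\min\Big\{\Big(\frac1{nd}\Big)^{\frac12},\ \Big(\frac s{n^2d}\Big)^{\frac13}\Big\},\\
\eps_2=\min\Big\{\Big(\frac1{nd^2}\Big)^{\frac12},\ \Big(\frac{s^2}{n^3d^2}\Big)^{\frac14},\
\Big(\frac1{nd^2T}\Big)^{\frac\beta{2\beta+1}},\
\Big(\frac s{n^2d^2T}\Big)^{\frac\beta{3\beta+1}}\Big\},
\end{gather*}
and $\eps_0=0$ if $s_0=0$.
\end{corollary}

Thus, as $s_0$ decreases, the radius follows the clustering error $\eps_0$ until it reaches
$\eps_1+\eps_2$, and then it stops improving.

\begin{corollary}\label{cor:dense}
Let $d\ge C$ and $dT\ge C\log n$. Then
$\lfloor\sqrt n\,e^{-Cd}\rfloor\le m^*(0,n)\le\lceil\sqrt n\,e^{-cd}\rceil$.
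\end{corollary}

\begin{remark}
{\bf Logarithmic degrees.} Let $d=a\log n$ with a small fixed $a>0$, which \cite{PZ} allows, and let
$T\ge C/a$. A static network is then clustered without error, with probability tending to one. Yet,
without a prior bound on the switching rate, no honest procedure has a radius below
$\lfloor n^{1/2-Ca}\rfloor$ at the static model.
\end{remark}

\begin{remark}
{\bf Small radii.} If $m\le n^{1/2-\delta}$ for a fixed $\delta>0$, then $\Lambda\ge2\delta\log n$.
Hence, up to factors depending on $\delta$, $d^*(m)$ is of order $\log n/(T\wedge\ell)$ for every
$s_0\le s$. In this range, certifying a static network requires the same order of degree as
clustering the worst network in $\calM(s)$.
\end{remark}

\begin{remark}
{\bf The role of smoothness.} For $s_0=s$ the problem is that of point estimation, and
$d^*(m)\asymp\log(n/m)/\ell_0$ does not involve $\beta$. For $s_0<s$ smoothness can determine the
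answer. For example, let $\beta=1$, $d=n^{-1/2}$ and $s\asymp T\asymp n^{5/8}$. Then
$\eps_1\asymp n^{-7/24}$, while $\eps_2\asymp n^{-1/4}$ is given by the term with exponent
$\beta/(3\beta+1)$. So $m^*(0,s)\asymp n^{3/4}$, although the pooled clustering of a network with
constant memberships is exact.
\end{remark}

\section{Testing for constant memberships}\label{sec:test}

Remark 2 of \cite{PZ} gives a better error bound when the memberships are known to be constant. The
next statement shows when this hypothesis can be checked against a change between the first and the
last snapshot. The connection probabilities are unknown and may vary under both hypotheses.

\begin{proposition}\label{prop}
Let $1\le m\le cn$ and $T\ge C\ell$. Consider testing $\calM(0)$ against the models in $\calM(s)$
with $\rho(z_1,z_T)>4m$. If $d\le c\,\psi(m)$, then the two maximal error probabilities of any test
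add up to at least $4/5$. If $d\ge C\psi(m)$ and $dT\ge C\log(n/m)$, then there is a polynomial-time
test with error probabilities at most $4\gamma$ and $2\gamma$.
\end{proposition}

\section{Discussion}\label{sec:disc}

For a fixed number of balanced classes, the adaptivity obtained in \cite{PZ} can be extended to the
error bound as far as the condition $d\gtrsim d^*(m)$ permits, and no further. The obstacle is
temporary movement of nodes, alone or masked by a smooth change of the connectivity.

Our results have several limitations. They are sharp up to constant factors in $d$, which for
$m\ll\sqrt n$ need not determine $m^*$ up to a constant factor, as Corollary~\ref{cor:dense}
illustrates. We treat $K$ and $C_\lambda$ as fixed and $\alpha_n$ as known, and we have not optimized
the tuning constants. Finally, the confidence set refers to one given time. Sharp bounds for sets
that are valid at all times simultaneously remain open.

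\section{Appendix}\label{sec:app}

\subsection{Construction of the kernel}\label{sec:ker}

As in \cite{PZ}, we need weights $W_0,\dots,W_{J-1}$ such that
\begin{equation}\label{ker}
|W_j|\le C/J,\qquad \sum_jW_jP(j)=P(0)\ \text{ for all polynomials $P$ of degree at most }l_\beta.
\end{equation}
Let $v(x)=(1,x,\dots,x^{l_\beta})^\top$ and $\mathbf M_J=J^{-1}\sum_jv(j/J)v(j/J)^\top$. As
$J\to\infty$, $\mathbf M_J$ tends to the Hilbert matrix, which is invertible. So there is
$J_0\ge l_\beta+1$ such that $\mathbf M_J^{-1}$ is uniformly bounded for $J>J_0$. For these $J$ take
$W_j=J^{-1}v(0)^\top\mathbf M_J^{-1}v(j/J)$. For $J\le J_0$ take $W_j=\II\{j=0\}$.

\subsection{Proofs of the lower bounds}

Let $G$ be class 1 of $z^0$, so that $|G|\ge n/K$. In this subsection $d\le C\log n$. Hence every
edge probability $p$ of the static model satisfies $p(1-p)\asymp\alpha_n$.

Suppose that a prior changes each $p$ to $p+\Delta$, and let primes refer to an independent draw
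from the prior. The $\chi^2$ divergence of the marginal law from $\PP_0$ satisfies
\begin{equation}\label{chi}
1+\chi^2=\E\prod\Big(1+\frac{\Delta\Delta'}{p(1-p)}\Big)
\le\E\exp\Big(\sum\frac{\Delta\Delta'}{p(1-p)}\Big).
\end{equation}
The product and the sum run over all pairs $i<j$ and all times, and each factor is nonnegative. The
total variation distance is at most $\sqrt{\chi^2}/2$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:one}.}
Let $S$ be a uniformly random subset of $G$ of size $5m$. Split it into $\lceil5m/s\rceil$ groups of
at most $s$ nodes. Place the $k$-th group in class 2 at the times $|u-t|<k$, and keep all other
labels as in $z^0$. At most one group moves at each step, so A2 holds. For $m\le cn$, A4 holds and
$\rho(z_t,z^0)=5m$. Only times with $|u-t|\le C\ell$ are affected, which gives the claim about $z_T$.

The product $\Delta\Delta'$ vanishes unless the pair meets both $S$ and $S'$. There are at most
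$n|S\cap S'|+25m^2$ such pairs. So the exponent in \eqref{chi} is at most
$x(|S\cap S'|+25m^2/n)$, where $x=Cd\ell$. The moment generating function of a hypergeometric
variable is at most that of the corresponding binomial one. Therefore
\[
\log(1+\chi^2)\le C\,(m^2/n)(e^x-1).
\]
By assumption $x\le c'\Lambda$, where $c'\le1$ is as small as we wish. Then
$e^x-1\le(1+n/m^2)^{c'}-1\le c'n/m^2$, and $\chi^2$ is as small as required. \qed

\medskip\noindent
{\bf Proof of Lemma \ref{lem:two}.}
Since $\Lambda r\le\ell\le r$, we have $\Lambda\le1$. Hence $m\ge\sqrt n/2$, and also
$r\le\ell/\Lambda\le2n^2$. The assumption on $d$ gives
\begin{equation}\label{small}
dr\le c,\qquad d^2\ell r\,m^2/n\le c^2,
\end{equation}
where $c$ will be chosen last.

{\it Step 1: the connectivity.} Let $\varphi$ be a smooth even function that is nonincreasing on
$[0,\infty)$, vanishes outside $(-1,1)$, and has $\varphi(0)=1$. For a large constant $C_4$, put
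\[
r'=C_4r,\qquad \ell'=\lceil C_4\ell\rceil,\qquad g_0=12Km/n,\qquad
g(x)=g_0\,\varphi\big((Tx-t)/r'\big).
\]
Let $\bE=\mathbf e_1(\mathbf e_2-\mathbf e_1)^\top$, where $\mathbf e_k$ are the coordinate vectors,
and define
\[
f(x)=(\bI-g(x)\bE)\,\bH^0\,(\bI-g(x)\bE)^\top .
\]
The entries of $f-\bH^0$ are fixed linear combinations of $g$ and $g^2$. Their H\"older constants
are at most $Cg_0(T/r')^\beta\le C\,C_4^{-\beta}$. So A1 holds when $C_4$ is large. For $m\le cn$,
the entries of $f$ are positive, A3 holds, and $\ell'\le n$.

{\it Step 2: the memberships.} For $i\in G$, cut the time axis into periods of length $\ell'$ that
begin at the times congruent to $i$ modulo $\ell'$. Attach an independent uniform variable on
$[0,1]$ to each node and period. Put $\pi_u=g(u/T)/(1+g(u/T))$. Let $\xi_i(u)=1$ if the variable of
the current period is below $\pi_u$, and $\xi_i(u)=0$ otherwise. When $\xi_i(u)=1$, node $i$ is
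{\it away} and has label 2. All other labels are as in $z^0$. This process may violate A2, and we
repair it in Step 4.

At time $u$, the label of a node from class $a$ of $z^0$ is distributed according to row $a$ of
$\bI+\pi_u\bE$, independently over the nodes. Since $\bE^2=-\bE$, we have
$(\bI+\pi_u\bE)(\bI-g(u/T)\bE)=\bI$. Hence
\begin{equation}\label{match}
(\bI+\pi_u\bE)\,f(u/T)\,(\bI+\pi_u\bE)^\top=\bH^0 .
\end{equation}
That is, $\E\Delta=0$ for every pair and every time.

{\it Step 3: the divergence.} Only times with $|u-t|<r'$ contribute to \eqref{chi}. Fix such a time
and write $\eta_i=\eta_i(u)=\xi_i(u)-\pi_u$. By \eqref{match},
\[
\Delta=\begin{cases}
\alpha_n\,a_{u,j}\,\eta_i,& i\in G,\ j\notin G,\\
\alpha_n\{a_u(\eta_i+\eta_j)+\tilde a_u\eta_i\eta_j\},& i,j\in G,
\end{cases}
\]
with bounded nonrandom coefficients, and $\Delta=0$ if $i,j\notin G$. Put $X_u=\sum_{i\in G}\eta_i$,
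$X_u'=\sum_{i\in G}\eta_i'$ and $Z_u=\sum_{i\in G}\eta_i\eta_i'$. The sum of
$\Delta\Delta'/\alpha_n^2$ over ordered pairs of distinct nodes of $G$ equals
\[
2a_u^2\big(|G|Z_u+X_uX_u'\big)+2a_u\tilde a_uZ_u(X_u+X_u')+\tilde a_u^2Z_u^2+O(n),
\]
where the last term accounts for the diagonal. Thus the exponent in \eqref{chi} is at most
$F_1+F_2+Cdr'$, where
\[
F_1=\sum_{i\in G}\sum_u\omega_u\eta_i(u)\eta_i'(u),\qquad
F_2=C\alpha_n\sum_u\big(X_u^2+(X_u')^2+Z_u^2\big),
\]
and the $\omega_u\in[0,Cd]$ are nonrandom.

The terms of $2F_1$ indexed by $i$ are independent and centered. They are bounded by $Cdr'$, which
is at most one by \eqref{small}. The covariance of $\xi_i(u)$ and $\xi_i(v)$ is at most $g_0$ in
absolute value, and vanishes for $|u-v|\ge\ell'$. So each term has variance at most
\[
Cd^2\sum_{u,v}\mathrm{Cov}\big(\xi_i(u),\xi_i(v)\big)^2\le Cd^2r'\ell'g_0^2 .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E e^{2F_1}\le\exp(Cnd^2r'\ell'g_0^2)$.

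Each of $X_u,X_u',Z_u$ is a sum $Z$ of at most $n$ independent centered variables with values in
$[-1,1]$. Such a sum satisfies $\E\exp(xZ^2/n)\le(1-2x)^{-1/2}$ for $0\le x<1/2$. As $F_2$ contains
at most $9r'$ squares, Jensen's inequality gives $\E e^{2F_2}\le\exp(Cdr')$. By the Cauchy--Schwarz
inequality,
\[
\log(1+\chi^2)\le C\big(d^2\ell r\,m^2/n+dr\big).
\]
By \eqref{small}, the total variation distance from $\PP_0$ is at most $1/20$ when $c$ is small.

{\it Step 4: enforcing A2.} Define $\xi^*$ by $\xi^*(1)=\xi(1)$ and the following rule. To obtain
$\xi^*(u)$, start from $\xi^*(u-1)$ and correct as many of its disagreements with $\xi(u)$ as
possible, up to $s$. Returns to class 1 are made before departures. The memberships given by $\xi^*$
satisfy A2. If a departure is made at step $u$, then $\xi^*(u)\le\xi(u)$ coordinatewise. So the
largest number of nodes that are away at one time is no greater for $\xi^*$ than for $\xi$.

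Since $\pi_u$ is unimodal, the times at which a node is away within one period form an interval. Let
$N_u$ be the number of such intervals that begin at $u$ or end at $u-1$. At most $N_u$ coordinates
of $\xi$ change at step $u$. At most $2n/\ell'$ nodes start a new period at a given time, so for
$u\ge2$ and large $C_4$,
\[
\E N_u\le n|\pi_u-\pi_{u-1}|+4ng_0/\ell'\le Cm/(C_4\ell)\le s/8 .
\]
The sum $N_{v,k}=N_v+\dots+N_{v+k-1}$ consists of independent contributions in $[0,2]$, one for each
node and period. Therefore $\E e^{N_{v,k}/2}\le e^{sk/8}$. Since $x_+\le e^{x/2}$,
\begin{equation}\label{queue}
\E(N_{v,k}-sk)_+\le e^{-3sk/8}.
\end{equation}

Let $Q_u$ be the number of disagreements between $\xi^*(u)$ and $\xi(u)$. Then $Q_1=0$ and
$Q_u\le(Q_{u-1}+N_u-s)_+$, as in Lindley's recursion for a queue. Hence
\[
Q_u\le\max_{2\le v\le u}\big(N_{v,u-v+1}-s(u-v+1)\big)_+ .
\]
Only $|v-t|\le r'+1$ need be considered, because $N_v=0$ for other $v$. By \eqref{queue},
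$\E Q_t\le C$ and $\sum_u\E Q_u\le Cr'$. Couple the two networks edge by edge. They differ with
probability at most $C_\lambda d\sum_u\E Q_u\le Cdr'$, which is at most $1/20$ by \eqref{small}.

{\it Step 5: conditioning.} Under $\xi$, the expected number of nodes away at time $t$ is at least
$6m$. Since $m\ge\sqrt n/2$ and $\E Q_t\le C$, more than $4m$ nodes are away at time $t$ under
$\xi^*$, with probability tending to one. For $m\le cn$, Hoeffding's inequality and a union bound
over at most $Cn^2$ times show that A4 holds for $\xi$, hence for $\xi^*$, with probability tending
to one. On this event $\rho(z_t,z^0)$ equals the number of nodes that are away.

If $t=1$, $T\ge C\ell$ and $m\le cn$, then $r'\le T/2-2$. In that case $\xi(T)=0$ and
$\E Q_T\le\sum_{k\ge T/2}e^{-3k/8}\le1/100$, so $z_T=z^0$ with probability at least $0.99$.

Conditioning on all these events gives a prior on $\calM(s)$, and changes the law of the data by at
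most $1/20$. The total distance from $\PP_0$ is at most $3/20$. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{th:low}.}
(i) One of Lemmas \ref{lem:one} and \ref{lem:two} provides an $m$-hidden prior. Suppose that the
confidence set has radius $m$ at the static model. Then the event $\{\rho(\hz,z^0)\le\hm\le m\}$ has
probability at least $3/5$ under $\PP_0$, hence at least $2/5$ under the prior. On this event
$\rho(\hz,z_t)>3m>\hm$, which contradicts honesty.

(ii) The static model belongs to $\calM(s_0)$. So, by (i), we may assume that
$d\le c\log(n/m)/\ell_0$. Use the construction of Lemma~\ref{lem:one} with $s_0$ in place of $s$. If
$s_0=0$, keep $S$ in class 2 at all times. Let $\PP_S$ be the law of the data and $z^S$ the labeling
at time $t$. At most $C\ell_0$ snapshots are affected, so
$\mathrm{KL}(\PP_S\|\PP_0)\le Cdm\ell_0$.

If $z^S$ and $z^{S'}$ are both within distance $m$ of one labeling, then $|S\cap S'|\ge4m$. Hence,
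for $m\le cn$,
\[
p^*:=\max_y\Pr\{\rho(y,z^S)\le m\}\le2^{5m}(5m/|G|)^{4m}\le(m/n)^m .
\]
The distance-based form of Fano's inequality \cite{DW} gives
\[
\Pr\{\rho(\hz,z^S)\le m\}\le\frac{\max_S\mathrm{KL}(\PP_S\|\PP_0)+\log2}{\log(1/p^*)}<\frac35
\]
when $c$ is small. For an honest set with radius $m$ on $\calM(s_0)$, this probability would be at
least $3/5$. \qed

\subsection{Proofs of the upper bounds}

{\bf Proof of Lemma \ref{lem:pilot}.}
Let $\eta$ be a small constant. By enlarging $C_1$, we may assume that $q/n$ and $1/(dw)$ are as
small as we wish in terms of $\eta$. Write $z=z_v$, and let $\bar\bH$ be the average of $\bH_u$ over
$\calI$. It satisfies A3. Put
\[
\bY=(\alpha_nw)^{-1}\sum_{u\in\calI}\bA_u,\qquad \bQ(i,j)=\bar\bH(z(i),z(j)).
\]
Then $\|\E\bY-\bQ\|_{\infty\to1}\le C_\lambda(2q+1)n$. For sign vectors $x,x'$, Bernstein's
inequality bounds the probability that $x^\top(\bY-\E\bY)x'>\eta n^2/2$ by $\exp(-c\eta^2ndw)$. By a
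union bound, the event $\calE=\{\|\bY-\bQ\|_{\infty\to1}\le\eta n^2\}$ has probability at least
$1-e^{-n}$.

Let $\bY^{(0)}=\bY$, and let $\bY^{(i)}$ be $\bY$ with row and column $i$ replaced by zeros. The
event $\calE$ implies each of the events
$\calE_i=\{\|\bY^{(i)}-\bQ\|_{\infty\to1}\le2\eta n^2\}$. Let $\bQ^{(i)}$ be the Frobenius
projection of $\bY^{(i)}$ onto the positive semidefinite matrices with diagonal entries at most
$C_\lambda$. This convex set contains $\bQ$. By Grothendieck's inequality, every member $\mathbf X$
of it satisfies $|\langle\mathbf Z,\mathbf X\rangle|\le2C_\lambda\|\mathbf Z\|_{\infty\to1}$ for all
$\mathbf Z$. So, on $\calE_i$,
\[
\|\bQ^{(i)}-\bQ\|_F^2\le\langle\bY^{(i)}-\bQ,\ \bQ^{(i)}-\bQ\rangle\le C\eta n^2 .
\]
It suffices to compute the projection up to Frobenius error one.

Apply $K$-means to the rows of $\bQ^{(i)}$, searching over centers chosen among the rows. This takes
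polynomial time and loses at most a factor of 4 in the objective. It yields a labeling $y^{(i)}$ and
a matrix with at most $K$ distinct rows, which on $\calE_i$ is within squared distance $C\eta n^2$
of $\bQ$. By A3 and A4, distinct rows of $\bQ$ are at squared distance at least
$2c_0n/C_\lambda^2$. So all but $C\eta n$ fitted rows are closer to the correct row than half the
separation, and every class contains such rows. Hence $\rho(y^{(i)},z)\le C\eta n$. The matrix
$\bH^{(i)}$ of block averages of $\bQ^{(i)}$ over the classes of $y^{(i)}$ is then within
$C\sqrt\eta$ of $\bar\bH$, after relabeling.

For $i\ge1$, average row $i$ of $\bY$ over each class of $y^{(i)}$, and give node $i$ the label of
the nearest row of $\bH^{(i)}$. Translate this label by the permutation that best matches $y^{(i)}$
with $y^{(0)}$. On $\calE$, all these permutations are consistent with the optimal matchings with
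$z$.

Row $i$ of $\bY$ is independent of $\bY^{(i)}$. Suppose that $i$ is not one of the $q$ exceptional
nodes and that $\calE_i$ holds. Then the conditional mean of the vector of averages is within
$C\sqrt\eta$ of the correct row of $\bH^{(i)}$, and these rows are separated by a constant. By
Bernstein's inequality, the wrong row is chosen with conditional probability at most $Ce^{-cdw}$.
The expected number of errors is therefore at most $q+Cne^{-cdw}+ne^{-n}$.

If the result is undefined or not admissible, replace it by a fixed admissible labeling. It is well
defined on $\calE$, and a labeling that is not admissible has at least $c_0n/2$ errors. So the
replacement costs at most a factor $2/c_0$. \qed

\medskip\noindent
{\bf Proof of Lemma \ref{lem:R}.}
{\it Step 1: the confusion matrix.} Fix $j$ and write $z=z_{t_j}$. Let $\bG(a,k)$ be the proportion
of $G_a$ that has true label $k$, and let $\bG_a$ be row $a$ of this stochastic matrix. Put
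$\iota=\sum_a(1-\|\bG_a\|^2)$. We claim that
\begin{equation}\label{conf}
c_0\rho_j\le\iota\le K\{1-(\det\bG)^2\}\le C\rho_j .
\end{equation}
Assign to each $G_a$ its most frequent true label. Since $\|\bG_a\|^2\le\max_k\bG(a,k)$, this
mislabels at most $n\iota$ nodes. If the assignment is a permutation, then $\rho_j\le\iota$.
Otherwise a whole true class is mislabeled, and $\iota\ge c_0$. This proves the first inequality.
The second follows from Hadamard's inequality, since
$(\det\bG)^2\le\prod_a\|\bG_a\|^2\le\min_a\|\bG_a\|^2$. For the third, note that $\bG$ is entrywise
within $2\rho_j/c_0$ of a permutation matrix.

{\it Step 2: the targets.} Let $\bar\bH_j$ be the average of $\bH_u$ over $\calI_j$. Let $\mu_k$ be
row $k$ of $\bar\bH_j\bG^\top$, and put
\[
\bH_j^*=\bG\bar\bH_j\bG^\top,\qquad U_j=\frac1n\sum_i\|\mu_{z(i)}\|^2 .
\]
Define $V_j$ and $R$ in the same way as $\widehat V_j$ and $\hR$, with $\bH_j^*$ and $U_j$ in place
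of $\hH_j$ and $\widehat U_j$. By A3 and \eqref{conf},
\[
g_j:=\det\bar\bH_j-\det\bH_j^*=\det\bar\bH_j\,\{1-(\det\bG)^2\}\asymp\rho_j .
\]
Row $a$ of $\bH_j^*$ is the mean of $\mu_{z(i)}$ over $G_a$. Therefore
\[
V_j=\sum_a\frac{n_a}{2n}\sum_{k,k'}\bG(a,k)\bG(a,k')\|\mu_k-\mu_{k'}\|^2
+\big(C_\lambda^{-K}-\det\bH_j^*\big)_+ .
\]
The first term is at most $C\iota$ and the second at most $g_j$. If
$\det\bH_j^*\le C_\lambda^{-K}/2$, the second term is at least $C_\lambda^{-K}/2$. Otherwise
$|\det(\bar\bH_j\bG^\top)|\ge C_\lambda^{-K}/2$, because $|\det\bG|\le1$. The matrix
$\bar\bH_j\bG^\top$ has bounded entries, so its smallest singular value is then at least $c$. Thus
$\|\mu_k-\mu_{k'}\|\ge c$ for $k\ne k'$, and the first term is at least $c\iota$. In both cases
$V_j\asymp\rho_j$.

{\it Step 3: smoothness.} We have $\det\bar\bH_j=h(t_j/T)$, where
$h(x)=\det\big(b^{-1}\sum_{v=0}^{b-1}f(x+2v/T)\big)$. We claim that
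\begin{equation}\label{bias}
\Big|\sum_jW_jh(t_j/T)-h(t/T)\Big|\le C\big((J-1)b/T\big)^\beta .
\end{equation}
The left side vanishes if $J\le J_0$. Otherwise $T>l_\beta+1$, so the entries of $f$ are bounded at
$l_\beta+1$ points at mutual distances at least $1/(2l_\beta+2)$. Each entry differs from its Taylor
polynomial of degree $l_\beta$ by at most $L$. Hence the coefficients of these polynomials are
bounded, and so are the derivatives of $f$ up to order $l_\beta$. By Leibniz's rule, $h$ satisfies
the H\"older condition on its domain with some constant $C$. Taylor's formula and \eqref{ker} give
\eqref{bias}.

Up to the error \eqref{bias}, $R$ equals $g_0-\sum_jW_jg_j+C_VJ^{-1}\sum_jV_j$. By \eqref{ker} and
Step 2, for a large $C_V$ the last term is at least $|\sum_jW_jg_j|$. So this expression lies
between $c_2\rho_0$ and $C(\rho_0+\bar\rho)$.

{\it Step 4: the stochastic error.} At most $2(b-1)s$ nodes move within a block. Off the diagonal,
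and outside the rows and columns of these nodes, $\E\bY_j(i,i')=\bar\bH_j(z(i),z(i'))$. All entries
of $\E\bY_j$ lie in $[0,C_\lambda]$, and the two factors of each nonzero product in $\widehat U_j$
are independent. So the means of $\widehat U_j$ and of the untruncated $\hH_j$ differ from $U_j$ and
$\bH_j^*$ by at most $C\{(b-1)s+1\}/n$.

The entries of $\bY_j$ above the diagonal are independent, with variances at most $Cn/(db)$. So the
block averages have variances at most $C/(ndb)$. Truncation at $C_\lambda$ can only bring them
closer to $\bH_j^*$. Expand $\widehat U_j$ in the centered entries of $\bY_j$. There are at most
$n^2$ linear terms, with coefficients $O(n^{-2})$, and at most $n^3$ products of two distinct
entries, with coefficients $O(n^{-3})$. These terms are orthogonal, so
\[
\mathrm{Var}\,\widehat U_j\le\frac C{ndb}+\frac C{n(db)^2}.
\]
The $\widehat U_j$ are independent, so averaging over $j$ divides this bound by $J$. The remaining
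terms of \eqref{Rhat} are Lipschitz functions of the matrices $\hH_j\in[0,C_\lambda]^{K\times K}$,
and their Lipschitz constants add up to at most $C$. Hence $|\hR-R|\le C(b-1)s/n+\Xi$ with
$\E\,\Xi\le C\sigma$. \qed

\medskip\noindent
{\bf Proof of Lemma \ref{lem:S}.}
Relabel so that $y_0$ and $z_t$ differ at exactly $M$ nodes. Call a node {\it steady} if it does not
move during $\calI_0$. All but $q\le m/(8K)$ nodes are steady. Put
$\nu_{ak}=D\,(n_k/n)\,\bar\bH_0(a,k)$, where $\bar\bH_0$ is the average of $\bH_u$ over $\calI_0$.
By A3 and admissibility,
\begin{equation}\label{sep}
\max_k|\nu_{ak}-\nu_{a'k}|\ge3\kappa D\qquad(a\ne a').
\end{equation}
For a steady node $i$ with true label $a'$, and for all $a,k$,
\begin{equation}\label{means}
|\E N_{ik}-\nu_{a'k}|+|\E\widehat\nu_{ak}-\nu_{ak}|\le CD(M+m)/n\le\kappa D/16,\qquad
\mathrm{Var}\,\widehat\nu_{ak}\le CD/n .
\end{equation}
So the event $\calE$ that $|\widehat\nu_{ak}-\nu_{ak}|\le\kappa D/8$ for all $a,k$ has probability
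at least $1-C/n$. On $\calE$, $\widehat x$ is one of at most $3^{K^2}$ nonrandom arrays $x$ with
$|x_{ak}-\nu_{ak}|\le\kappa D/4$. Fix such an array, and define
\[
F_{ik}=\II\{|N_{ik}-x_{ak}|>\kappa D\}\ \ (i\in G_a),\qquad
\bar S=\sum_{a,k}\sum_{i\in G_a}\{\E F_{ik}-p_{x_{ak}}(\nu_{ak})\}.
\]

If $\nu\ge0$ and $|\nu-x_{ak}|\le\kappa D/2$, then
\begin{equation}\label{pois}
p_{x_{ak}}(\nu)+|p_{x_{ak}}'(\nu)|\le Ce^{-cD}.
\end{equation}
Indeed, $\nu\le CD$, and the derivative is a difference of two Poisson point masses located at
distance at least $\kappa D/2-1$ from $\nu$.

Consider a steady, correctly labeled node. Bernstein's inequality gives $\E F_{ik}\le Ce^{-cD}$. By
Le Cam's inequality, the total variation distance between $N_{ik}$ and a Poisson variable with the
same mean is at most the sum of the squared edge probabilities, hence at most $CD\alpha_n$. By
\eqref{means} and \eqref{pois}, all such nodes together contribute at most
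$CDd+C(M+m)De^{-cD}$ to $|\bar S|$. Here $Dd\le\log^4n$.

There are at most $M+q$ other nodes, and each contributes between $-Ce^{-cD}$ and $K$. At least
$M-q$ of them are steady and wrongly labeled. For each of these, \eqref{sep} and \eqref{means} give
a $k$ with $|\E N_{ik}-x_{ak}|\ge2\kappa D$, so its contribution is at least $1-Ce^{-cD}$. Thus
\[
M-q\ \le\ \bar S\ \le\ K(M+q)
\]
up to an error $C(M+m)e^{-cD}+C\log^4n$.

Each edge variable enters at most two of the $F_{ik}$. So each nonconstant component of the
Hoeffding decomposition is shared by at most two of them, and
\[
\mathrm{Var}\sum F_{ik}\le2\sum\mathrm{Var}\,F_{ik}\le C(ne^{-cD}+M+m).
\]
Moreover, by \eqref{means} and \eqref{pois},
\[
n\,\E\big[\II_{\calE}\,|p_{x_{ak}}(\widehat\nu_{ak})-p_{x_{ak}}(\nu_{ak})|\big]
\le Ce^{-cD}\big\{\sqrt{nD}+D(M+m)\big\}.
\]
Now use $\sqrt n\le me^{\Lambda/2}$, $D\ge C_3\Lambda$ with a large $C_3$, and $m\ge n^{1/3}$. The
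sum of all the above errors, over all arrays $x$, has expectation at most
$C(M+m)(e^{-cD}+n^{-1/6})$ on $\calE$. By Markov's inequality, with the stated probability,
\[
M-q-(M+m)/8\ \le\ \hS\ \le\ K(M+q)+(M+m)/8 .
\]
Both assertions follow. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.}
We choose $\theta$ first, then $C_w$, then $C^*$, and finally the lower bound on $n$. In this proof,
constants that depend on $\theta$ are denoted by $C_\theta$. Since $m\le n/3$, we can take $C_w$ so
large that $ne^{-c_1dw}\le\theta m$ at every level. Then Lemma~\ref{lem:pilot} gives
\begin{equation}\label{pil}
\E\,\rho\le3C_1\theta m\qquad\text{whenever }q\le\theta m .
\end{equation}

{\it Preliminaries.} If $w\ge2$, then $w\le2C_w\log(n/m)/d\le2C_wT/C^*\le T/20$. For
$\theta^{1/\beta}\le1/20$, all times used by the algorithm therefore lie in $\{1,\dots,T\}$.

Call a level {\it tested} if it is handled by step 2. At such a level, $w\ge2$ and $b\le w-1$.
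Moreover,
\[
b\ge\theta\ell,\qquad Jb\ge r/C_\theta,\qquad B\le2C_2\theta m/n,\qquad
C^*\theta\Lambda\le db\le2C_w\log n .
\]
The labelings $y_j$ use only times whose parity differs from that of $t$. So Lemmas \ref{lem:R} and
\ref{lem:S} can be applied conditionally on them.

If $m\ge\sqrt n$, then $n/m^2\le2\Lambda$, and so
\begin{equation}\label{sig}
n\sigma/m\le m^{-1}+C_\theta\sqrt{\psi(m)/d}.
\end{equation}
If $m<\sqrt n$ and $C^*$ is large, the bounds on $db$ give $db\ge1\vee C_3\Lambda$ and
$\Lambda\le\frac13\log n$. Hence $\sigma\le3n^{-1/2}$ and $m\ge n^{1/3}$. For $\theta\le1/(16K)$,
the conditions of Lemma~\ref{lem:S} on $m$ and $b$ hold.

{\it Honesty.} Coverage fails only if the returned level has $\rho(y_0,z_t)>m$. Among the levels
handled by step 1, only the smallest can be returned. By \eqref{pil}, it fails with probability at
most $3C_1\theta$.

Suppose that a tested level $m\ge\sqrt n$ is accepted although $\rho_0>m/n$. For small $\theta$,
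Lemma~\ref{lem:R} then gives $\Xi\ge c_2m/(4n)$, which has probability at most $Cn\sigma/m$. Since
$\ell$ and $r$ are nondecreasing in $m$, we have $\psi(2^km)\le2^{1-k}\psi(m)$ for $m\ge\sqrt n$. By
\eqref{sig}, the sum of these probabilities over all such levels is at most
$Cn^{-1/2}+C_\theta/\sqrt{C^*}$.

Now take a tested level $m<\sqrt n$. If $\rho(y_0,z_t)>n^{4/5}$, then by Lemma~\ref{lem:R} the event
$\hR\le n^{-1/4}$ has probability at most $Cn^{-1/4}$. If $m<\rho(y_0,z_t)\le n^{4/5}$, we apply
Lemma~\ref{lem:S}. The sum over all these levels is at most
\[
Cn^{-1/6}\log n+C\sum_{k\ge0}(1+4^k)^{-c\theta C^*}.
\]
With the stated order of choices, the three contributions add up to at most $\gamma$.

{\it Radius.} Replacing $m$ by the largest power of two not exceeding it changes $d^*(m)$ by a
bounded factor. So we may assume that $m$ is a power of two with $d\ge C^*d^*(m)$. Since
$\ell_0\le T$, it is a level. It remains to show that it is accepted with probability at least
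$1-\gamma$, and we may assume that it is tested.

Then $2\le w\le2C_w\ell_0/C^*$. This forces $\ell_0>1$, and hence $s_0\ell_0\le m$. In a model from
$\calM(s_0)$, at most $2ws_0\le4C_wm/C^*\le\theta m$ nodes move between the times $t_j$ and
$t_j+2w-1$. By \eqref{pil}, $\E\rho_j\le3C_1\theta m/n$ for every $j$. Lemma~\ref{lem:R} gives
\[
\E\,\hR_+\le C\theta m/n+C\sigma .
\]
For $m\ge\sqrt n$, Markov's inequality and \eqref{sig} bound the probability of rejection by
$C\theta+Cn^{-1/2}+C_\theta/\sqrt{C^*}$. For $m<\sqrt n$, we have $\Pr\{\hR>n^{-1/4}\}\le Cn^{-1/4}$
and $\Pr\{\rho(y_0,z_t)>m/(8K)\}\le C\theta$. By Lemma~\ref{lem:S}, the probability of rejection is
at most $C(\theta+2^{-c\theta C^*}+n^{-1/6})$. Both bounds can be made smaller than $\gamma$. \qed

\subsection{Proofs of the remaining statements}

{\bf Proof of Corollary \ref{cor:sparse}.}
Extend \eqref{scales} to real $m>0$. Then
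\[
\ell r=\max\big\{1,\ (m/s)^2,\ T(m/n)^{1/\beta},\ (m/s)\,T(m/n)^{1/\beta}\big\}.
\]
Hence $m=n\eps_1$ solves $n/(m^2\ell)=d$, and $m=n\eps_2$ solves $n/(m^2\ell r)=d^2$. Let
$\eps=\max_i\eps_i$. The assumptions give $\eps\ge\eps_1\ge n^{-1/2}$.

For the upper bound, take $m=\lceil an\eps\rceil$ with a large constant $a$. If $m>n/3$, there is
nothing to prove. Otherwise, $\Lambda\le n/m^2$ gives $\psi(m)\le2d/a$. Since $m\ge s_0/d$, we also
have
\[
\frac{\log(n/m)}{\ell_0}\le\frac{\log n}T+\frac{s_0\log(n/m)}m\le\frac{\log n}T+\frac da .
\]
So Theorem~\ref{th:up} applies.

For the lower bound, take $m=\lfloor an(1\wedge\eps)\rfloor\ge1$ with a small constant $a$. If
$\eps$ is $\eps_1$ or $\eps_2$, concavity of the logarithm gives
$\Lambda\ge\log(1+a^{-2})/(n\eps^2)$. Then $\psi(m)\ge d\sqrt{\log(1+a^{-2})}$. If $\eps=\eps_0$,
then $\log(n/m)\ge\log(1/a)\vee c\log(e+nd/s_0)$. Since $d\le1$,
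\[
\frac{\log(n/m)}{\ell_0}\ge\Big(1\wedge\frac{s_0}m\Big)\log\frac nm
\ge d\,\Big(\log\frac1a\wedge\frac ca\Big).
\]
In each case Theorem~\ref{th:low} applies when $a$ is small. \qed

\medskip\noindent
{\bf Proof of Corollary \ref{cor:dense}.}
Here $\ell=1$ and $\ell_0=T$, so $\Lambda\le\psi(m)\le2\Lambda+1$. If $1\le m\le\sqrt n\,e^{-Cd}$,
then $\Lambda\ge2Cd$, and Theorem~\ref{th:low}(i) applies. If $m=\lceil\sqrt n\,e^{-cd}\rceil$, then
$\Lambda\le\log2+2cd$, and Theorem~\ref{th:up} applies. \qed

\medskip\noindent
{\bf Proof of Proposition \ref{prop}.}
For $t=1$, Lemma \ref{lem:one} or Lemma \ref{lem:two} gives a prior supported on the alternative
whose marginal law is within $1/5$ of $\PP_0$. This proves the first claim.

For the second, run Algorithm 1 at the times $1$ and $T$. Accept the null hypothesis if both radii
are at most $m$ and the two labelings are within distance $2m$. Under $\calM(0)$, this happens with
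probability at least $1-4\gamma$ by Theorem~\ref{th:up}. Under the alternative, it can happen only
if one of the two sets fails to cover, which has probability at most $2\gamma$. \qed

\end{document}
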